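# Collaborative Testing Against Independence: Unbounded Savings in Cooperation Rate over the Han-Type Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor broadcasts a message to two detectors, and the first detector then sends a cooperation message to the second. The detectors have independent finite-alphabet observations and test whether these are jointly independent of the sensor's observation. Escamilla, Zaidi and Wigger gave a single-letter inner bound on the error exponents and proved it optimal at zero cooperation rate. We show that it can be suboptimal at positive cooperation rates. For an explicit family of sources indexed by $t$, at sensor rate $t^2$, we determine to first order the cooperation rate at which the second detector collects any fixed fraction in $(0,1)$ of the benefit of full cooperation. This benefit is small compared with the exponent itself. The inner bound overestimates the required rate by a factor asymptotic to $t/(2\log t)$. The factor remains unbounded when the bound is applied to blocks of up to $2^{\alpha t}$ letters, for fixed $\alpha<1$. We also prove that, for the second detector's exponent, blocks of $k$ letters reduce the required cooperation rate by at most a factor $k$, and that no smaller factor is valid for all sources of this kind.

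## I. Introduction

Three terminals observe the components of a memoryless source. A sensor observes $X^n$ and broadcasts a message of rate $R_1$. Detector 1 observes $Y_1^n$, hears this message, and sends a message of rate $R_2$ to Detector 2. Detector 2 observes $Y_2^n$, hears both messages, and decides whether the source has probability mass function (pmf) $P$ or $\bar P$. Throughout, the alphabets are finite and

$$P_{Y_1Y_2}=P_{Y_1}P_{Y_2},\qquad \bar P_{XY_1Y_2}=P_XP_{Y_1}P_{Y_2}>0. \tag{1}$$

Escamilla, Zaidi and Wigger [1, Theorem 1] gave an inner bound for this network. They proved it optimal under (1) when $R_2=0$ and the type-I errors vanish [1, Theorem 2]. They also asked whether these assumptions can be relaxed, and pointed to binning on the cooperation link as an obstacle [1, Remark 1].

We keep (1) and relax only the assumption $R_2=0$. The bound then fails to be optimal, through a mechanism other than binning.

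### A. Related Works

Ahlswede and Csiszár [3] solved two-terminal testing against independence. Han [4] gave the quantization exponent on which [1] builds, and Shimokawa, Han and Amari [5] added binning. With two terminals, Han's exponent is optimal whenever either hypothesis is a product distribution; see Wu and Watanabe [6]. For other hypotheses, Watanabe [7] showed that even quantization with binning can be suboptimal.

Testing against independence with two non-cooperating detectors is solved in [8]. For cooperating detectors, the closest works are [1] and its extended version [2], where optimality at arbitrary sensor rates is established under (1) with $R_2=0$. Zhao and Lai [9] consider the same network with the different alternative $P_{XY_1}P_{Y_2}$. We know of no earlier example satisfying (1) in which the bound of [1] is exceeded.

Several of our ingredients are known. Our main scheme combines Dorfman's pooled tests [10] with the matching parities of Körner and Marton [11]. Salehkalaibar, Wigger and Wang [12] observed that a transmitter can help by telling a relay which of its observations matter. Shirani and Pradhan [13] studied the suboptimality of single-letter coding in other networks. The auxiliary variables in Section V-C are of the kind used by Kaspi [14].

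### B. Focus and Main Contributions

We measure how far the bound of [1] can be improved by the cooperation rate needed for a given exponent at Detector 2.

Theorem 1 treats an explicit family of sources at one sensor rate. It gives asymptotically matching achievability and converse results, both for unrestricted codes and for the $k$-letter extensions of the bound over a wide range of $k$. The required rates differ by an unbounded factor. Corollary 1 deduces that, for each fixed $k$, there is a source on which optimal codes collect almost the whole benefit of cooperation while the $k$-letter extension collects almost none.

Theorem 2 applies to all sources satisfying (1). It shows that the supremum over sources of the saving offered by the $k$-letter extension is exactly a factor $k$.

### C. Outline and Notation

Section II defines the exponents. Sections III and IV state the results, and Section V proves the two theorems.

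Logarithms are to base 2, and information quantities are evaluated under $P$ unless stated otherwise. We write $h$ for binary entropy, $D_b$ for binary relative entropy, $\oplus$ for componentwise addition modulo 2, and $x^+=\max\{x,0\}$. Markov chains are written $U\to X\to Y$.

## II. System Model

The triples $(X_i,Y_{1,i},Y_{2,i})$, $1\le i\le n$, are i.i.d. with pmf $P$ under $\mathcal H=1$ and pmf $\bar P$ under $\mathcal H=2$. A code consists of maps

$$M_1=\phi_{1,n}(X^n),\qquad M_2=\phi_{2,n}(M_1,Y_1^n),\qquad \hat{\mathcal H}=\psi_n(M_1,M_2,Y_2^n).$$

Its error probabilities are $\alpha_n=\Pr\{\hat{\mathcal H}=2\mid\mathcal H=1\}$ and $\beta_n=\Pr\{\hat{\mathcal H}=1\mid\mathcal H=2\}$. Let $\|\phi\|$ denote the size of the range of $\phi$.

**Definition 1.** The optimal exponent $\theta^*(R_1,R_2)$ is the supremum of all $\theta$ such that, for every $\epsilon\in(0,1)$, some sequence of codes satisfies

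$$\limsup_n\alpha_n\le\epsilon,\qquad \liminf_n-\tfrac1n\log\beta_n\ge\theta,\qquad \limsup_n\tfrac1n\log\|\phi_{j,n}\|\le R_j\quad(j=1,2).$$

In [1], Detector 1 also takes a decision. We place no requirement on its exponent, since a gap in Detector 2's best exponent already separates the exponent regions.

**Definition 2.** A *$k$-letter pair* consists of finite-valued random variables $(U,V)$ with

$$U\to X^k\to(Y_1^k,Y_2^k),\qquad V\to(U,Y_1^k)\to(X^k,Y_2^k). \tag{2}$$

Its sensor rate $r$, cooperation rate $c$, exponent $g$ and residual dependence $d$ are defined by

$$\begin{aligned}kr&=I(U;X^k),& kg&=I(U;Y_1^k)+I(U,V;Y_2^k),\\ kc&=I(V;Y_1^k|U),& kd&=I(Y_1^k;Y_2^k|U,V).\end{aligned}\tag{3}$$

The $k$-letter exponent is

$$\theta^{(k)}(R_1,R_2)=\sup\{g:\ r\le R_1,\ c\le R_2\}. \tag{4}$$

The next proposition collects standard properties of these quantities.

**Proposition 1.** *Assume (1).*

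*(a) Every $k$-letter pair satisfies*

$$g\le r-d, \tag{5}$$

*with equality if $X$ is a function of $(Y_1,Y_2)$ under $P$.*

*(b) The supremum in (4) is attained. The function $\theta^{(k)}$ is concave and nondecreasing, and for $a,b\ge0$,*

$$\theta^{(k)}(R_1+a,R_2+b)\le\theta^{(k)}(R_1,R_2)+a+b. \tag{6}$$

*(c) The best exponent that [1, Theorem 1] gives Detector 2 is $\theta^{(1)}$, and*

$$\theta^*(R_1,R_2)=\sup_k\theta^{(k)}(R_1,R_2). \tag{7}$$

*Proof.* (a) By (1) and (2), $I(U;Y_2^k|Y_1^k)=I(U,V,Y_1^k;Y_2^k)$. Hence $k(g+d)=I(U;Y_1^k,Y_2^k)$, and data processing gives the claim.

(b) Apply Carathéodory's theorem first to $V$, for each value of $U$, and then to $U$. This bounds both alphabets in terms of $k$ and the source alphabets, so the supremum is attained. Time sharing gives concavity.

By concavity, the increment in either rate over an interval of length $a$ is at most the increment over $[0,a]$. For $R_1$, the latter is at most $a$ by (5). For $R_2$, it is at most $a$ because discarding $V$ lowers $kg$ by $I(V;Y_2^k|U)\le kc$.

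(c) Theorem 1 of [1] states the following. For every one-letter pair with $r\le R_1$ and $c\le R_2$, and every type-I level in $(0,1)$, Detector 2 can achieve

$$\min_{\tilde P}D\big(\tilde P\,\big\|\,\bar P_{XY_1Y_2}P_{U|X}P_{V|UY_1}\big),$$

where $\tilde P$ agrees with $P$ on the marginals of $(U,X)$, $(U,V,Y_1)$ and $(U,V,Y_2)$. Under (1), the divergence equals

$$I_{\tilde P}(U,X;Y_1)+I_{\tilde P}(V;X|U,Y_1)+I_{\tilde P}(U,V,X,Y_1;Y_2).$$

This is at least $g$, with equality for $\tilde P=P_{UVY_1}P_{X|U}P_{Y_2|UV}$. Applying the theorem to blocks of $k$ letters gives $\theta^*\ge\theta^{(k)}$.

Conversely, as in [1, Section V-B], data processing shows that every code satisfies

$$\begin{aligned}(1-\alpha_n)\log\tfrac1{\beta_n}-1&\le D(P_{M_1M_2}\|\bar P_{M_1M_2})+I(M_1,M_2;Y_2^n)\\&\le I(M_1;Y_1^n)+I(M_1,M_2;Y_2^n).\end{aligned}$$

Since $(M_1,M_2)$ is an $n$-letter pair, (6) bounds the last expression by $n\sup_k\theta^{(k)}(R_1,R_2)+o(n)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

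## III. Unbounded Savings in Cooperation Rate

For a positive integer $t$, put

$$p=2^{-t},\qquad L=t^2,\qquad \Gamma=p^2L.$$

Let $A,B,C,E,W$ be independent. Here $A$ is a uniform bit, $B$ and $E$ are Bernoulli$(p)$, and $C$ and $W$ are uniform on $\{0,1\}^L$. Define $P$ by

$$Y_1=(A,B,C),\qquad Y_2=(E,W),\qquad X=(S,T)=(A\oplus E,\ W\oplus EBC), \tag{8}$$

where $EBC$ equals $C$ if $E=B=1$ and is zero otherwise. With $\bar P$ the product of the marginals, (1) holds.

We fix $R_1=L$. Then $\theta^*(L,\infty)=L$, by Proposition 1 and the pair $U=T$, $V=Y_1$.

**Theorem 1 (Required Cooperation Rates).** *Consider the sources (8), and fix $\rho\ge0$ and $\alpha\in[0,1)$. As $t\to\infty$,*

$$\theta^*\big(L,\ 2\rho p\log t\big)=L-\big((1-\rho)^++o(1)\big)\Gamma. \tag{9}$$

*Moreover, for any integers $k=k(t)$ with $1\le k\le2^{\alpha t}$,*

$$\theta^{(k)}\big(L,\ \rho p(t-\log k)\big)=L-\big((1-\rho)^++o(1)\big)\Gamma. \tag{10}$$

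*Proof.* See Sections V-A and V-B. ∎

The case $\rho=0$ shows that full cooperation raises the exponent by $(1+o(1))\Gamma$. To collect a fraction $\rho\in(0,1)$ of this benefit, optimal codes need rate $(2\rho+o(1))p\log t$. The bound of [1] needs rate $(\rho+o(1))pt$.

The reason is as follows. By (5), the exponent is the sensor rate minus the dependence left between the detectors' observations. Broadcasting $T$ creates such dependence through $C$ at the positions where $B=E=1$. Detector 1 can remove it by forwarding $C$ at these positions, but it does not know $E$.

If the sensor reveals $S$, then Detector 1 learns $E$. This creates new dependence, whose removal costs $h(p)\approx pt$ bits per letter. It is cheaper to reveal one parity of the $S_i$ for each large pool of positions. Detector 1 then learns only which pools contain an odd number of positions with $E_i=1$. This information is cheap to report and still locates those positions well enough.

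**Corollary 1.** *For every integer $k_0\ge1$ and every $\gamma\in(0,1)$, there are a strictly positive pmf $P$ satisfying (1) and rates $R_1,R_2>0$ such that $G=\theta^*(R_1,\infty)-\theta^*(R_1,0)$ is positive and*

$$\theta^*(R_1,R_2)>\theta^*(R_1,0)+(1-\gamma)G, \tag{11}$$

$$\theta^{(k)}(R_1,R_2/\gamma)<\theta^*(R_1,0)+\gamma G\qquad\text{for all }k\le k_0. \tag{12}$$

*Proof.* Take (8) with $R_1=L$ and $R_2=2p\log t$. For large $t$ we have $R_2/\gamma\le(\gamma/2)p(t-\log k_0)$, so Theorem 1 gives both inequalities. By (7), the left side of (11) can be replaced by $\theta^{(k')}(R_1,R_2)$ for some $k'$.

To make $P$ positive, replace $X$ with small probability by an independent uniform symbol. Each $\theta^{(k)}$ is continuous in $P$: the auxiliary alphabets are bounded, $r,c,g$ are uniformly continuous, and (6) absorbs the changes in the constraints. By Theorem 2 below, $\theta^*=\theta^{(1)}$ at cooperation rates $0$ and $\infty$. The strict inequalities therefore survive a small perturbation. ∎

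**Remark 1.** In a two-terminal test against independence, the binning of [5] pays one bit of exponent for each bit of rate saved. By (6), an exchange on these terms cannot improve $\theta^{(1)}$ on either link.

**Remark 2.** The unbounded ratios concern the cooperation rate and the cooperation benefit. The benefit $\Gamma=t^24^{-t}$ is small compared with the exponent $L$, and we do not claim a large ratio between total exponents. The source in Corollary 1 depends on $k_0$ and $\gamma$.

## IV. Savings at a Fixed Block Length

We next determine the largest saving that a given block length can offer.

**Theorem 2 (The Factor $k$).** *For every source satisfying (1), every $k\ge1$ and all $R_1,R_2\ge0$,*

$$\theta^{(k)}(R_1,R_2)\le\theta^{(1)}(R_1,kR_2). \tag{13}$$

*For every $k\ge2$ and every $\kappa\in(0,k)$, there are a source satisfying (1) and rates $R_1,R_2>0$ such that*

$$\theta^{(1)}(R_1,\kappa R_2)<\theta^{(k)}(R_1,R_2)=\theta^*(R_1,\infty)=R_1. \tag{14}$$

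*Proof.* See Sections V-C and V-D. ∎

**Remark 3.** At $R_2=0$, (7) and (13) recover the optimality of Detector 2's exponent in [1, Theorem 2]. Inequality (13) extends that result to positive cooperation rates, and (14) shows that its factor is the best possible. In particular, two letters already suffice to beat the inner bound.

## V. Proofs

### A. Proof of Achievability in Theorem 1

*1) Preliminaries:* In (8), the variables $A,B,C,E,T$ are mutually independent. Using $h(x)\le x\log(e/x)$, we have

$$H(BC)\le h(p)+pL\le\eta:=p(t^2+t+2),\qquad p\eta=(1+o(1))\Gamma.$$

If $U$ determines $T^k$, then $r\ge L$. Equality in (5), together with (6), then gives

$$\theta^{(k)}(L,c)\ge L-d. \tag{15}$$

*2) No Cooperation:* Take $U=T^k$ and $V$ constant. Given $T$, the variables $Y_1$ and $E$ are independent and determine $W$. Thus $d=H(W|E,T)=pH(BC)$, and

$$\theta^{(k)}(L,0)\ge L-p\eta. \tag{16}$$

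*3) Pooling:* Suppose $kp\le1/2$, and let $\Pi=E_1\oplus\dots\oplus E_k$. Take

$$U=(T^k,\ S_1\oplus\dots\oplus S_k),\qquad V=\begin{cases}0,&\Pi=0,\\(1,B_1C_1,\dots,B_kC_k),&\Pi=1.\end{cases}$$

This is a $k$-letter pair, because $\Pi$ is a function of $(U,A^k)$. Since $\Pr\{\Pi=1\}\le kp$,

$$c\le\frac{H(V)}k\le\frac{h(kp)}k+kp\eta\le c_k:=p\log\frac e{kp}+kp\eta.$$

Conditioning on $(U,\Pi)$ amounts to fixing $T^k$ and the parities of $A^k$ and $E^k$. Under this conditioning, $A^k$, $(B^k,C^k)$ and $E^k$ remain independent, and $(B^k,C^k)$ keeps its law. Recall that $W_i=T_i\oplus E_iB_iC_i$.

If $\Pi=1$ and $V$ is also given, then $Y_2^k$ is a function of $E^k$ and is independent of $Y_1^k$. If $\Pi=0$, the conditional mutual information between $Y_1^k$ and $Y_2^k$ equals the conditional entropy of $W^k$ given $E^k$. This is $H(BC)\,\mathbb E[\sum_iE_i\mid\Pi=0]$. Hence

$$d=\frac{H(BC)}k\sum_{i=1}^k\Pr\{E_i=1,\Pi=0\}\le kp^2\eta,$$

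because each event in the sum requires a second index $j$ with $E_j=1$.

*4) Time Sharing:* By (15), (16) and concavity,

$$\theta^{(k)}(L,R_2)\ge L-\big((1-R_2/c_k)^++kp\big)p\eta.$$

If $k\le2^{\alpha t}$, then $kp\to0$ and $c_k=(1+o(1))p(t-\log k)$. This gives the lower bound in (10).

If $k=\lceil1/(pL)\rceil$, then $1/L\le kp\le2/L$ for large $t$, and $c_k=(2+o(1))p\log t$. This gives the lower bound in (9).

### B. Proof of the Converse to Theorem 1

*1) Preliminaries:* Fix any $k$-letter pair with $r\le L$ and $c\le R_2$. Its deficit is

$$\delta:=L-g=(L-r)+d.$$

We must bound $\delta$ from below, so we may assume $\delta\le\Gamma\le1$. Then

$$d\le\delta,\qquad H(X^k|U)=k(L+1-r)\le2k. \tag{17}$$

In (8), the variables $S,T,B,C,E$ are mutually independent. Therefore $(U,X^k)$, $B^k$, $C^k$ and $E^k$ are mutually independent. In particular, $(B^k,C^k)$ is independent of $(U,A^k,E^k)$. Together with (2), this shows that

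$$\pi_i:=\Pr\{E_i=1\mid U,A^k\}=\Pr\{E_i=1\mid U,V,Y_1^k\},\qquad \mathbb E\pi_i=p.$$

For $\xi>0$, define

$$\mu(\xi)=\frac1k\sum_{i=1}^k\mathbb E\big[\pi_i\mathbf 1\{\pi_i>\xi p\}\big].$$

Thus $\mu(\xi)/p$ is the share of positions with $E_i=1$ at which Detector 1's posterior exceeds $\xi$ times the prior. We will use the elementary inequality

$$D_b(x\|y)\ge x\log(x/y)-(x-y)\log e. \tag{18}$$

*2) A Small Deficit Requires Knowledge of $E^k$:* We claim that

$$\frac\delta\Gamma\ge1-\frac2L-\frac{\xi R_2}{pL}-\frac{\mu(\xi)}p. \tag{19}$$

Let $\Omega=(U,A^k,B^k,E^k)$ and $J=\{i:B_i=E_i=1\}$. By the chain rule,

$$kd\ge I(C_J;W^k|\Omega,V)=H(C_J|\Omega)-H(C_J|W^k,\Omega,V)-I(C_J;V|\Omega). \tag{20}$$

The first term on the right equals $kp^2L=k\Gamma$.

For the second term, note that $C_J=T_J\oplus W_J$ and $T_{J^c}=W_{J^c}$. Since $J$ is independent of $(U,T^k)$,

$$\begin{aligned}H(C_J|W^k,\Omega,V)&\le H(T_J|T_{J^c},U,J)\\&\le\sum_i\Pr\{i\in J\}\,H(T_i|T^{i-1},U)\\&=p^2H(T^k|U)\le2kp^2,\end{aligned}$$

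where the last step uses (17).

For the third term, let $\iota_i\in[0,L]$ be the value of $I(C_i;V|C^{i-1})$ under the conditional law given $(U,A^k,B^k)$. It is a function of these three variables, and

$$\sum_i\mathbb E\iota_i=I(C^k;V|U,A^k,B^k)\le kR_2.$$

Under that conditional law, the $C_i$ are independent and $(C^k,V)$ is independent of $E^k$. So, for any fixed index set $j$, the conditional information between $C_j$ and $V$ is at most $\sum_{i\in j}\iota_i$. Consequently,

$$I(C_J;V|\Omega)\le\sum_i\mathbb E[E_iB_i\iota_i]=\sum_i\mathbb E[\pi_iB_i\iota_i]\le k\xi pR_2+kpL\,\mu(\xi).$$

The last step splits according to whether $\pi_i\le\xi p$, and uses the independence of $B_i$ and $\pi_i$. Substituting in (20) and dividing by $k\Gamma$ proves (19).

*3) Arbitrary Block Lengths:* The $E_i$ are independent of each other and of $U$. Hence

$$\sum_i\mathbb E D_b(\pi_i\|p)=\sum_iI(U,A^k;E_i)\le I(A^k;E^k|U)\le I(Y_1^k;V,Y_2^k|U)=k(c+d).$$

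By (18) and $D_b\ge0$, it follows for $\xi>e$ that

$$\mu(\xi)\log(\xi/e)\le R_2+\delta.$$

Take $R_2=2\rho p\log t$ and $\xi=L/(\log t)^2$. Then $\log(\xi/e)=(2+o(1))\log t$ and $\delta\le\Gamma=o(p)$, so $\mu(\xi)/p\le\rho+o(1)$. Also, $\xi R_2/(pL)=2\rho/\log t$.

Inequality (19) now gives $\delta/\Gamma\ge1-\rho-o(1)$, uniformly in $k$. Since $\delta\ge0$, (7) yields the upper bound in (9).

*4) Restricted Block Lengths:* Suppose $k\le2^{\alpha t}$, and take $t$ large enough that

$$s:=\log\frac1{kpt}=t-\log k-\log t$$

is positive. We will prove

$$\mu(\sqrt t)\le\frac{R_2+6p\sqrt t}{s}+kp^2+4k\delta. \tag{21}$$

We first show that $V$ must convey Detector 1's posterior. Let $\bar\pi_i=\Pr\{E_i=1\mid U,V\}$, so that $\mathbb E[\bar\pi_i|U]=p$. For $y\le x/2$, (18) gives $D_b(x\|y)\ge x(1-\frac12\log e)\ge x/4$. Therefore, for each $i$,

$$k\delta\ge I(Y_1^k;E_i|U,V)=\mathbb E D_b(\pi_i\|\bar\pi_i)\ge\tfrac14\mathbb E\big[\pi_i\mathbf 1\{\bar\pi_i\le\pi_i/2\}\big]. \tag{22}$$

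Define

$$\Phi=\sum_i\pi_i\mathbf 1\{\pi_i>p\sqrt t,\ \bar\pi_i>\pi_i/2\},\qquad \Psi=\sum_i\pi_i\ge\Phi.$$

Jensen's inequality gives

$$\mathbb E(\Psi-1)^+\le\mathbb E\Big(\sum_iE_i-1\Big)^+\le\sum_{i<j}\mathbb E[E_iE_j]\le k^2p^2.$$

Combining this with (22), we obtain

$$k\mu(\sqrt t)\le\mathbb E\Phi+4k^2\delta\le\mathbb E\min\{\Phi,1\}+k^2p^2+4k^2\delta. \tag{23}$$

We now bound $\mathbb E\min\{\Phi,1\}$ by the cooperation rate. Let $f=s\min\{\Phi,1\}$, regarded as a function of $(U,A^k,V)$. Let $\tilde{\mathbb E}$ denote expectation under $P_UP_{A^k|U}P_{V|U}$. The Donsker–Varadhan inequality gives

$$kR_2\ge I(V;A^k|U)\ge\mathbb Ef-\log\tilde{\mathbb E}\,2^f. \tag{24}$$

By Markov's inequality for $\bar\pi_i$ given $U$,

$$\tilde{\mathbb E}[\Phi\mid U,A^k]\le2p\sum_i\mathbf 1\{\pi_i>p\sqrt t\}.$$

If $\Psi\le1/t$, then $f\le1$ and $2^f-1\le f\le t\Phi$. In all cases, convexity gives $2^f-1\le2^s\Phi$. Markov's inequality also gives $\Pr\{\pi_i>p\sqrt t\}\le1/\sqrt t$ and $\Pr\{\Psi>1/t\}\le kpt$. Hence

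$$\tilde{\mathbb E}\,2^f-1\le t\cdot\frac{2kp}{\sqrt t}+2^s\cdot2kp\cdot kpt=2kp(\sqrt t+1)\le4kp\sqrt t.$$

It follows that $\log\tilde{\mathbb E}\,2^f\le6kp\sqrt t$. Now (23) and (24) give (21).

Finally, take $R_2=\rho p(t-\log k)$. We have $s=(1+o(1))(t-\log k)$ and $t-\log k\ge(1-\alpha)t$. Moreover, $kp\to0$ and $k\delta/p\le kpL\to0$. So (21) gives $\mu(\sqrt t)/p\le\rho+o(1)$.

With $\xi=\sqrt t$, the term $\xi R_2/(pL)$ in (19) is at most $\rho/\sqrt t$. Thus $\delta/\Gamma\ge1-\rho-o(1)$. Since $\delta\ge0$, this proves the upper bound in (10). ∎

### C. Proof of Inequality (13)

Take a $k$-letter pair with $r\le R_1$ and $c\le R_2$, and set

$$U_i=(U,X^{i-1},Y_{1,i+1}^k),\qquad V_i=(V,Y_1^{i-1}).$$

Memorylessness gives $U_i\to X_i\to(Y_{1,i},Y_{2,i})$. Given $(U_i,X_i,Y_{1,i},Y_{2,i})$, the sequence $Y_1^{i-1}$ has law $\prod_{j<i}P_{Y_1|X}(\cdot|X_j)$, and $V$ is then drawn from $P_{V|UY_1^k}$. Neither step involves $(X_i,Y_{2,i})$. Thus $(U_i,V_i)$ is a one-letter pair for position $i$.

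The same description shows that $I(Y_1^{i-1};Y_{1,i}|U_i)=0$. Hence

$$I(V_i;Y_{1,i}|U_i)=I(V;Y_{1,i}|U_i,Y_1^{i-1})\le I(V;X^k,Y_1^k|U)=kc.$$

Given $(U_i,V_i,Y_{2,i})$, the sequence $Y_2^{i-1}$ has law $\prod_{j<i}P_{Y_2|XY_1}(\cdot|X_j,Y_{1,j})$, which does not involve $Y_{2,i}$. Hence

$$I(U,V;Y_2^k)=\sum_iI(U,V,Y_2^{i-1};Y_{2,i})\le\sum_iI(U_i,V_i;Y_{2,i}).$$

Telescoping $I(U;X^i,Y_{1,i+1}^k)$ over $i$ gives

$$I(U;X^k)-I(U;Y_1^k)=\sum_i\big[I(U_i;X_i)-I(U_i;Y_{1,i})\big].$$

Define $\Delta$ by $k\Delta=\sum_iI(U_i;Y_{1,i})-I(U;Y_1^k)$. The chain rule shows that $\Delta\ge0$.

Time sharing uniformly among the pairs $(U_i,V_i)$ produces a one-letter pair with sensor rate $r+\Delta$, cooperation rate at most $kc$, and exponent at least $g+\Delta$. By (6),

$$g+\Delta\le\theta^{(1)}(R_1+\Delta,kR_2)\le\theta^{(1)}(R_1,kR_2)+\Delta.$$

This proves (13). ∎

### D. Proof That the Factor $k$ Is Best Possible

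*1) The Source:* Fix $k\ge2$. Let $K$ be a large integer, let $\ell=k(K^2+K)$, and let $N\ge2^K$ be prime.

Let $Y_1$ be uniform on $\{0,\dots,K-1\}$. Independently, let $Y_2=(W,Z,F)$, where $W$ is uniform on $\mathbb Z_N$ and independent of $(Z,F)$. With probability $1-1/K$, we have $F=0$ and $Z$ uniform on $\{0,\dots,K^2-1\}$. With probability $1/K$, the pair $(Z,F)$ is uniform on

$$\{(z,0):K^2\le z<\ell+K\}\ \cup\ \{(z,1):\ell\le z<\ell+K\}.$$

Set

$$X=(S,T)=\big(Z+Y_1,\ (W+FY_1)\bmod N\big).$$

Take each alphabet to be the support of its variable, so that (1) holds with $\bar P$ the product of the marginals. Note that $T$ is uniform and independent of $S$. The rates are

$$R_1=\log N,\qquad R_2=\frac{\log(kK)}k+\frac kK\log K.$$

*2) A $k$-Letter Pair:* Let $\Sigma=\sum_iS_i$. If $\Sigma<\ell$, take $U=(T^k,\Sigma)$ and $V=\sum_iY_{1,i}$. Otherwise, take $U=X^k$ and $V=Y_1^k$. The variable $U$ also records which case occurred.

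The second case requires some $Z_i\ge K^2$, so it has probability at most $k/K$. Hence $c\le H(V|U)/k\le R_2$.

In the first case, every $F_i$ is zero. For $\sigma<\ell$, the event $\{U=(\tau,\sigma),V=v\}$ therefore equals

$$\Big\{\sum_iY_{1,i}=v\Big\}\cap\Big\{\sum_iZ_i=\sigma-v,\ W^k=\tau\Big\}.$$

Conditioning on this product event keeps $Y_1^k$ and $Y_2^k$ independent. In the second case, $V$ determines $Y_1^k$. Thus $d=0$ and $g=r\ge\log N$. Proposition 1 gives $\theta^{(k)}(R_1,R_2)=\theta^*(R_1,\infty)=R_1$.

*3) One-Letter Pairs:* Suppose $\theta^{(1)}(R_1,R)=R_1$, and take a maximizing pair. By (5), it satisfies $I(U;X)=\log N$ and $I(Y_1;Y_2|U,V)=0$.

Call a value $u$ *ambiguous* if there are $a<b$, both possible values of $Y_1$ given $U=u$, such that $P_{Y_2|U=u,Y_1=a}=P_{Y_2|U=u,Y_1=b}$. Fix such a $u$, and write $\varphi(s,\tau)=\Pr\{U=u\mid X=(s,\tau)\}$. By Bayes' rule, there is a $\lambda>0$ such that, for all $w\in\mathbb Z_N$,

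$$\varphi(z+a,w)=\lambda\varphi(z+b,w)\qquad(0\le z<\ell+K), \tag{25}$$

$$\varphi(z+a,w+a)=\lambda\varphi(z+b,w+b)\qquad(\ell\le z<\ell+K). \tag{26}$$

Together, these give $\varphi(z+a,w+a)=\varphi(z+a,w+b)$ for $\ell\le z<\ell+K$. Since $b-a$ generates $\mathbb Z_N$, the function $\varphi(s,\cdot)$ is constant for $\ell+a\le s<\ell+K+a$. Downward induction with (25) extends this to $a\le s<\ell+K+a$. This range contains $\mathcal I=\{K-1,\dots,K^2-1\}$.

Thus $T$ is uniform given an ambiguous value of $U$ and any value of $S$ in $\mathcal I$. It follows that

$$\Pr\{U\text{ ambiguous},\,S\in\mathcal I\}\log N\le H(X|U)=H(S)\le\log(\ell+2K). \tag{27}$$

Now let $u$ be unambiguous. Whenever $(U,V,Y_1)=(u,v,a)$ has positive probability, $d=0$ and (2) give

$$P_{Y_2|U=u,V=v}=P_{Y_2|U=u,V=v,Y_1=a}=P_{Y_2|U=u,Y_1=a}.$$

So $(u,v)$ determines $a$. Also, $Y_1$ is uniform given $X=(s,\tau)$ for every $s\in\mathcal I$. Hence

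$$I(V;Y_1|U=u)=H(Y_1|U=u)\ge H(Y_1|X,U=u)\ge\Pr\{S\in\mathcal I\mid U=u\}\log K.$$

We have $\Pr\{S\in\mathcal I\}\ge(1-1/K)^2$. Averaging over unambiguous $u$ and using (27) yields

$$R\ge\left[\Big(1-\frac1K\Big)^2-\frac{\log(\ell+2K)}K\right]\log K.$$

As $K\to\infty$, the right side is $(1+o(1))\log K$, whereas $\kappa R_2=(\kappa/k+o(1))\log K$. For large $K$, the value $R=\kappa R_2$ is therefore excluded. This proves (14) and completes the proof of Theorem 2. ∎
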